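# Which Numbers Are Memory Exponents of Delay Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many bits of memory does a strategy need to cope with a lookahead of $d$ letters? Fix an $\omega$-regular winning condition that can be won with constant lookahead, and write the logarithm of the number of states of a smallest delay-oblivious winning strategy as $d^{e(d)}$. We determine the possible limits of $e$: they are exactly the limits of computable sequences of rationals in $[0,1]$. The limit need not exist, and the possible upper (lower) limits are exactly the upper (lower) limits of such sequences. All these values are realized by deterministic safety automata. In particular, the exponent may be transcendental or non-computable. No algorithm approximates it to within $1/15$, even under the promise that it exists and is rational.

## 1 Introduction

How much memory does lookahead cost? In a delay game with lookahead $d$, Player $O$ sees each letter of her opponent about $d$ rounds before she has to respond to it. In the meantime, she has to retain whatever she needs to know about that letter. If her task is to reproduce the input, this takes $d$ bits. If only the first letter has to be reproduced, then $O(\log d)$ bits are enough.

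There are games between these extremes. Let Player $I$ cut his input into segments, and require Player $O$ to reproduce the first bit of each segment until she has once reproduced a whole segment. Short segments are cheap to store, and only a few long ones fit into the lookahead. Balancing the two costs gives about $\sqrt d$ bits.

Delay games go back to Hosch and Landweber [10]. For $\omega$-regular winning conditions, the winner is computable and constant lookahead suffices whenever any lookahead does [9, 11]. The size of strategies was studied by Zimmermann [17] and by Winter and Zimmermann [15], who distinguish two models. A *delay-aware* strategy has free access to a buffer holding the lookahead. A *delay-oblivious* strategy is an ordinary transducer, so its states account for everything that is stored. They show that $2^{O(d)}$ states suffice in the second model and that the copying game requires $2^d$ states. This leaves open how far the buffer can be compressed for a given winning condition.

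Let $m_L(d)$ be the least number of states of a delay-oblivious winning strategy for the condition $L$ and lookahead $d$. We say that $L$ has *memory exponent* $x$ if $m_L(d)$ corresponds to $d^{x+o(1)}$ bits. The three games above have exponents $1$, $0$, and $1/2$. Since $L$ is given by a finite automaton and every value $m_L(d)$ is computable, one might expect the exponent to exist, to be rational, and to be computable from the automaton.

We show that all three expectations fail, and we identify the numbers that do occur. For $\omega$-regular conditions that Player $O$ wins with some constant lookahead:

- The memory exponents are exactly the numbers in $[0,1]$ that are limits of computable sequences of rationals. The analogous statements hold for upper and lower limits (Theorem 1). Thus, the computability of $m_L$ and the bound $2^{O(d)}$ are the only constraints on each of these numbers.
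- The exponent may oscillate. For example, one fixed safety condition needs $d^{0.66-o(1)}$ bits for infinitely many $d$, while $d^{0.51+o(1)}$ bits suffice for infinitely many others (Theorem 2).
- The exponent cannot be approximated from the automaton, and its existence is $\Pi^0_3$-complete (Corollary 2).

The proof rests on the observation that a player with little memory makes most of her moves without knowing the corresponding input. Adding up the letters of the two players then produces random coins, so a deterministic winning condition can run a probabilistic automaton on a word of Player $O$'s choice. She has to spend memory whenever this automaton rejects. We construct probabilistic automata whose least rejection probability on words of length $\ell$ is $\ell^{-\kappa(\ell)+o(1)}$, where $\kappa$ is controlled by an arbitrary program. The main difficulty is to stop Player $O$ from reusing an early output of the program that suits her better than the current one.

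Section 2 contains the definitions. In Section 3, we state the main theorems and develop a calculus that gives matching upper and lower bounds on exponents. Section 4 presents the construction and completes the proofs. Consequences are discussed in Section 5, and Section 6 lists open questions.

**Related Work.** The closest results on delay games are the bounds of [17, 15] mentioned above. In neighboring finite-state settings, growth rates are tame. Deterministically testing whether a sliding window belongs to a regular language takes constant, logarithmic, or linear space [6]. Simon [14] exhibited distance automata with growth $n^{1/k}$, and Colcombet, Daviaud, and Zuleger [3] showed that the asymptotics of max-plus automata is governed by a computable rational exponent. The composition in Section 3.2 is modelled on the nested examples from that area.

The form of Theorem 1 is inspired by the characterizations of entropies and growth exponents of multidimensional shifts of finite type due to Hochman and Meyerovitch [8] and Meyerovitch [12]. In that setting, emptiness is already undecidable.

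Our construction uses several known devices: coins generated jointly by two players (see [2]), Freivalds' equality test [5] as applied to counter machines by Condon and Lipton [4], and the race between two rare events used by Gimbert and Oualhadj [7] for the value 1 problem. We add a mechanism that ties the length of the simulated computation to the available time, an exact analysis of the resulting error exponent, and the transfer to the memory of strategies.

## 2 Preliminaries

Logarithms are binary. Constants in asymptotic notation may depend on the automata under consideration.

**Safety Automata.** A safety automaton $\mathfrak A=(Q,\Sigma_I\times\Sigma_O,q_I,\delta)$ is a deterministic finite automaton with a partial transition function. For $u\in\Sigma_I^*$ and $v\in\Sigma_O^*$, we say that $\mathfrak A$ *survives* $(u,v)$ from $q$ if $|u|=|v|$ and the run on $(u,v)$ starting in $q$ is defined. The language $L(\mathfrak A)$ consists of the $\omega$-words all of whose prefixes $\mathfrak A$ survives from $q_I$.

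**Delay Games.** Let $L\subseteq(\Sigma_I\times\Sigma_O)^\omega$ and $d\ge1$. In the game $\Gamma_d(L)$, Player $I$ produces $\alpha\in\Sigma_I^\omega$ and Player $O$ produces $\beta\in\Sigma_O^\omega$. She picks $\beta(i)$ right after seeing $\alpha(0)\cdots\alpha(i+d-1)$, and she wins if $(\alpha,\beta)\in L$. This is the delay game for the constant delay function with $f(0)=d$. We call $L$ *winnable* if she has a winning strategy for some $d$.

**Finite-state Strategies.** A *transducer* is a complete deterministic finite automaton over $\Sigma_I$ whose states are labeled by letters of $\Sigma_O$. As a strategy in $\Gamma_d(L)$, it picks for $\beta(i)$ the label of the state reached on $\alpha(0)\cdots\alpha(i+d-1)$. These are the delay-oblivious strategies of [17]. We write $m_L(d)$ for the least number of states of a winning transducer.

**Probabilistic Automata.** Our probabilistic automata have rational transition probabilities. Hence, such an automaton $\mathfrak P$ over $\Delta$ can be viewed, for some $D$, as a complete deterministic automaton over $\Delta\times\mathbb Z_D$ whose second input components are drawn independently and uniformly. We write $\mathrm{err}(w)$ for the probability that $\mathfrak P$ does not accept $w\in\Delta^*$.

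**Sequences and Slow Functions.** Following [16], a real number is $\Pi_2$, $\Sigma_2$, or $\Delta_2$ if it is the $\limsup$, the $\liminf$, or the limit, respectively, of a computable sequence of rationals. For an open interval $J$, a *$J$-sequence* is a computable sequence of rationals contained in a closed subinterval of $J$ with rational endpoints. It is given by a program and these endpoints.

A bounded function $a\colon\mathbb N\to\mathbb R$ is *slow* if
$$\max\{|a(n)-a(k)| : \log\log n\le k\le n\}\longrightarrow 0 \qquad (n\to\infty).$$
It *follows* a sequence $(x_i)$ if it is slow and has the same $\liminf$ and the same $\limsup$ as $(x_i)$. Finitely many values of $a$ are irrelevant and may be left undefined. If $a$ follows $(x_i)$, and $g$ is continuous and monotone on an open interval containing both limits, then $g\circ a$ follows $(g(x_i))$.

## 3 How Much Memory Does Lookahead Cost?

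Let $L$ be $\omega$-regular and let Player $O$ win $\Gamma_{d_0}(L)$. Then $m_L(d_0)$ is finite [1, 17]. Passing the outputs through a queue shows that
$$m_L(d)\le m_L(d_0)\cdot|\Sigma_O|^{d-d_0}\qquad\text{for all } d\ge d_0. \tag{1}$$
For large $d$, define
$$e_L(d)=\frac{\log\log(2\,m_L(d))}{\log d}.$$
The *upper* and *lower memory exponents* of $L$ are $\limsup_d e_L(d)$ and $\liminf_d e_L(d)$. If they coincide, their common value is the *memory exponent* of $L$.

**Theorem 1.** *Consider the winnable $\omega$-regular winning conditions.*

1. *Their upper memory exponents are exactly the $\Pi_2$ reals in $[0,1]$.*
2. *Their lower memory exponents are exactly the $\Sigma_2$ reals in $[0,1]$.*
3. *Their memory exponents are exactly the $\Delta_2$ reals in $[0,1]$.*

*In each case, all values are realized by safety automata.*

One direction is immediate. By (1), the exponents lie in $[0,1]$. Whether a given transducer wins $\Gamma_d(L)$ is an inclusion between $\omega$-regular languages, so $m_L(d)$ is computable for $d\ge d_0$ by exhaustive search. Rational approximations of $e_L(d)$ to within $1/d$ give the required sequence.

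For the other direction, we prove that both limits can be prescribed simultaneously within suitable intervals.

**Theorem 2.** *Every $x\in(0,1)$ lies in an open interval $J$ with the following property. From a $J$-sequence $(x_i)$, one can construct a safety automaton whose language is winnable and has lower memory exponent $\liminf_i x_i$ and upper memory exponent $\limsup_i x_i$. The interval $J=(1/2,\,2/3)$ has this property.*

### 3.1 From Strategies to Finite Words

Fix a safety automaton $\mathfrak A$. We say that $v$ *answers* $u$ if $\mathfrak A$ survives $(u,v)$ from *every* state. Consequently, if $v$ answers $u$ and $v'$ answers $u'$, then $vv'$ answers $uu'$. We use three measures.

- A *codebook* for length $n$ is a set of output words containing an answer to every $u$ with $|u|\le n$. Let $C_{\mathfrak A}(n)$ be the logarithm of the least size of a codebook.
- A *sketch* for length $n$ is a deterministic finite automaton over $\Sigma_I$ whose states are labeled by output words, such that every $u$ with $|u|\le n$ leads to a state whose label answers $u$. Let $S_{\mathfrak A}(n)$ be the logarithm of the least number of states of a sketch.
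- The *hardness* is
$$H_{\mathfrak A}(n)=-\log\ \min_\mu\ \max_{v\in\Sigma_O^n}\ \Pr_{u\sim\mu}[\,\mathfrak A\text{ survives }(u,v)\text{ from }q_I\,],$$
where $\mu$ ranges over the distributions on $\Sigma_I^n$.

In all automata below, every input letter has an answer, so these quantities are finite.

**Lemma 1.** *For $L=L(\mathfrak A)$, we have $H_{\mathfrak A}(d)\le\log m_L(d)\le 2S_{\mathfrak A}(d)+\log d$.*

*Proof.* Take a winning transducer with $m$ states and fix $\alpha\in\Sigma_I^\omega$. On an input $u\alpha$ with $|u|=d$, the first $d$ outputs are determined by the state reached on $u$. Thus, there are at most $m$ words $v$ such that for each $u$, the automaton survives $(u,v)$ from $q_I$ for one of them. Under any distribution on $u$, one of these words succeeds with probability at least $1/m$. This proves the lower bound.

For the upper bound, cut the input into windows of length $d$. The transducer stores the position modulo $d$, the state of a sketch on the current window, and the final state of the sketch on the previous window. It plays the label of the latter state letter by letter. The first letter of this label is due exactly when its window has been read completely. The output is a concatenation of answers, so the transducer wins. ∎

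Let $a$ be a slow function with values in $[0,1]$. We say that $\mathfrak A$ has *profile* $a$ if
$$H_{\mathfrak A}(n)\ge n^{a(n)-o(1)}\qquad\text{and}\qquad S_{\mathfrak A}(n)\le n^{a(n)+o(1)}.$$
In this case, Lemma 1 shows that $L(\mathfrak A)$ is winnable and that
$$e_{L(\mathfrak A)}(d)=a(d)+o(1). \tag{2}$$
We say that $\mathfrak A$ has *weak profile* $a$ if the two bounds hold with $C_{\mathfrak A}$ in place of $S_{\mathfrak A}$.

**Example 1.** Let $\Sigma_I=\Sigma_O=\{0,1\}$. The automaton $\mathsf{Copy}$ requires every output bit to equal the input bit. It has $H(n)=n$ and $S(n)=O(n)$, hence profile $1$. The automaton $\mathsf{First}$ requires this only at the first position. It has $H(n)=1$ and $S(n)=O(\log n)$, hence profile $0$.

### 3.2 Composing Winning Conditions

From safety automata $\mathfrak A$ and $\mathfrak B$ we build a safety automaton $\mathfrak A\triangleright\mathfrak B$. An input letter consists of an input letter of $\mathfrak A$, an input letter of $\mathfrak B$, and an optional mark. An output letter consists of an output letter of each automaton. The marks cut the play into *segments*, with each marked position ending a segment.

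The new automaton runs $\mathfrak A$ and $\mathfrak B$ in parallel and restarts both at the beginning of each segment.

- If $\mathfrak A$ has no transition, then neither has $\mathfrak A\triangleright\mathfrak B$.
- If $\mathfrak B$ has no transition, then it is suspended until the next segment.
- If both survive a complete segment, then $\mathfrak A\triangleright\mathfrak B$ enters a state $\top$ that loops on all letters.

For instance, $\mathsf{First}\triangleright\mathsf{Copy}$ is the third game of the introduction.

A segment of a finite input word $u$ is *inner* if it begins right after a marked position of $u$ and ends at a marked position of $u$.

**Lemma 2.** *Let $\mathfrak A$ and $\mathfrak B$ have profiles $a$ and $b$, where $a(n)\le b(n)$ for large $n$ and $\liminf_n b(n)>0$. Then $\mathfrak A\triangleright\mathfrak B$ has profile*
$$\frac{b}{1+b-a}.$$
*If $\mathfrak B=\mathsf{Copy}$, then it suffices that $a$ is a weak profile of $\mathfrak A$.*

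*Proof.* Write $H$ and $S$ for the measures of $\mathfrak A\triangleright\mathfrak B$. We claim that for $1\le\ell\le n$,
$$H(n)\ge\min\{\lfloor n/\ell\rfloor H_{\mathfrak A}(\ell),\ H_{\mathfrak B}(\ell)-\log n\}-1, \tag{3}$$
$$S(n)=O\big((n/\ell)\,S_{\mathfrak A}(\ell)+S_{\mathfrak B}(\ell)+\log n\big), \tag{4}$$
$$S(n)=O\big((n/\ell)\,C_{\mathfrak A}(\ell)+\ell+S_{\mathfrak B}(\ell)+\log n\big). \tag{5}$$

For (3), let the input begin with $\lfloor n/\ell\rfloor$ segments of length $\ell$ and contain no further marks. Draw the two tracks of all segments independently from optimal distributions for $\mathfrak A$ and $\mathfrak B$. A fixed output succeeds only if $\mathfrak A$ survives all these segments or $\mathfrak B$ survives one of them. This has probability at most $2^{-\lfloor n/\ell\rfloor H_{\mathfrak A}(\ell)}+n\,2^{-H_{\mathfrak B}(\ell)}$.

For (4), consider the input up to the end of its first inner segment of length at most $\ell$, or the whole input if there is no such segment. Cut this part after every mark and at every multiple of $\ell$. This produces at most $2n/\ell+2$ pieces, each of length at most $\ell$. Our sketch runs a sketch for $\mathfrak A$ on each piece and keeps all final states. It also runs a sketch for $\mathfrak B$ on the first $\ell$ letters of the current segment, but keeps the result only for the first short inner segment. Finally, it records the position of that segment and the length of the input.

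The label combines the stored answers and uses a default letter everywhere else. Whatever the starting state, $\mathfrak A$ survives all pieces. If a short inner segment exists, then the automaton is in $\top$ at its end. So the label is an answer.

For (5), buffer the current piece instead of sketching it. When the piece is complete, keep only the index of an answer in a codebook.

Now choose $\ell=\lfloor n^{1/(1+b(n)-a(n))}\rfloor$, which lies between $\lfloor\sqrt n\rfloor$ and $n$. By slowness, $a(\ell)=a(n)+o(1)$ and $b(\ell)=b(n)+o(1)$. Hence, both $(n/\ell)\,\ell^{a(\ell)}$ and $\ell^{b(\ell)}$ are $n^{c(n)+o(1)}$ for $c=b/(1+b-a)$. The function $c$ is slow and eventually bounded away from zero, so (3) and (4) give the first statement. If $b=1$, then $\ell=n^{c(n)+o(1)}$, and (5) can replace (4). ∎

**Corollary 1.** *Every rational number in $[0,1]$ is the profile of a safety automaton.*

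*Proof.* We use induction on the denominator, starting from Example 1. If $0<p/q\le1/2$, take $\mathsf{First}\triangleright\mathfrak B$, where $\mathfrak B$ has profile $p/(q-p)$. If $1/2<p/q<1$, take $\mathfrak A\triangleright\mathsf{Copy}$, where $\mathfrak A$ has profile $(2p-q)/p$. ∎

## 4 Programming the Memory Exponent

The technical core of the paper is the following statement about probabilistic automata. Its second item is phrased for infixes because Player $O$ will not know where the automaton is started.

**Theorem 3.** *From a $(0,\infty)$-sequence $(\kappa_i)$, one can construct a probabilistic automaton $\mathfrak P$ such that the following holds for some function $\kappa$ that follows $(\kappa_i)$.*

1. *Every word $w$ of length $\ell$ satisfies $\mathrm{err}(w)\ge\ell^{-\kappa(\ell)-o(1)}$.*
2. *For every $\ell$, there is an $\omega$-word all of whose infixes $w$ of length at least $\ell$ satisfy $\mathrm{err}(w)\le\ell^{-\kappa(\ell)+o(1)}$.*

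*The $o(1)$ terms depend only on $\ell$.*

We prove it in the next two subsections. Fix an integer $K$ larger than the upper endpoint of the interval containing the $\kappa_i$. The equation
$$\kappa=\frac{1-\theta}{\theta+1/K} \tag{6}$$
defines a decreasing bijection between $\theta\in(0,1)$ and $\kappa\in(0,K)$. It turns $(\kappa_i)$ into a $(0,1)$-sequence $(\theta_i)$. Fix a rational $\rho\in(0,1)$ so small that $2\rho^{\theta_i}\le1/2$ for all $i$, and an integer $R\ge2/\rho$.

### 4.1 Coins with a Computed Bias

We use deterministic counter machines that run forever. The counters are initially zero. The next instruction is determined by the control state and by which counters are zero. An instruction changes the state, changes each counter by at most one, and may print $0$, $1$, or an end symbol. The digits $b_k\cdots b_1$ followed by the end symbol denote the binary number $0.b_1\cdots b_k$.

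The *transcript* of the first $r\ge1$ steps is the word $c_0\iota_1c_1\cdots\iota_rc_r$. Here, $\iota_i$ is a letter naming the $i$-th instruction, $c_i$ lists the counter values after $i$ steps in unary, and $\iota_r$ is flagged as the last instruction. The *value* $\mathrm{val}(w)$ of a transcript $w$ is the last number completely printed in it, or $0$ if there is none. Let $\xi(t)$ be the value of the longest transcript of length at most $t$.

**Lemma 3.** *One can construct a counter machine such that $\xi$ follows $(2\rho^{\theta_i})$ and the ratio of the lengths of consecutive transcripts tends to $1$.*

*Proof.* Approximate $2\rho^{\theta_i}$ to within $2^{-i}$ by a dyadic rational in $(0,1)$. Between the $i$-th approximation and the next one, insert a monotone sequence of dyadic rationals with steps at most $2^{-i}$. The resulting sequence is computable and has the same upper and lower limits, and its consecutive differences tend to zero. The machine prints this sequence.

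One counter is incremented in every step. Hence, the transcript of $r$ steps has length $\Theta(r^2)$, and the next one is longer by $O(r)$.

Let $t_j$ be the length of the first transcript in which the $j$-th number is complete. Using further counters, the machine keeps an upper bound on the number of steps it has taken, and thus on $t_j$. After printing the $j$-th number, it idles long enough to ensure $t_{j+1}>2^{2^{t_j}}$. Then $\xi$ changes at most once on $[\log\log n,\,n]$, by an amount that tends to zero as $n\to\infty$. ∎

For large $t$, define $\theta(t)$ by $\xi(t)=2\rho^{\theta(t)}$, and define $\kappa(t)$ from $\theta(t)$ by (6). Then $\theta$ follows $(\theta_i)$ and $\kappa$ follows $(\kappa_i)$. In particular, $\theta(t)$ eventually stays in a compact subinterval of $(0,1)$.

Call a word *well-formed* if it has the syntax of a transcript, starts in the initial configuration, and respects the control flow and the zero tests. This is a regular property, and $\mathrm{val}$ extends to well-formed words. For step $i$ and counter $k$, let the *defect* $D_{i,k}$ be the change of counter $k$ from $c_{i-1}$ to $c_i$, minus the change prescribed by $\iota_i$. Put
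$$F(w)=\prod_{i,k}\frac{R^{D_{i,k}}+R^{-D_{i,k}}}{2}.$$
Then $F(w)=1$ if $w$ is a transcript, and $F(w)\ge R/2$ for every other well-formed word. The next lemma is a version of the test from [5, 4].

**Lemma 4.** *There are a constant $h\ge1$ and a finite-state probabilistic test such that the following holds with $z(w)=R^{-h|w|}$. On a well-formed word $w$, the test returns a result with probability $z(w)(1+F(w))/2$, and it returns the result "heads" with probability $z(w)\,\mathrm{val}(w)/2$. On other words, it returns no result.*

*Proof.* The test checks well-formedness deterministically and runs one of two procedures, each with probability $1/2$.

The first procedure continues at each letter with probability $R^{-h}$, and otherwise gives up. It keeps a bit, initially $0$, which each printed digit overwrites with probability $1/2$. At each end symbol, the bit is saved and then reset to $0$. Thus, the last saved bit (taken to be $0$ if there is none) equals $1$ with probability $\mathrm{val}(w)$. If the procedure reaches the end of $w$, it returns heads if this bit is $1$, and tails otherwise.

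The second procedure draws independent uniform signs $\sigma_{i,k}$ for $1\le i\le r$. Put $\sigma_{0,k}=\sigma_{r+1,k}=0$. The sum $\sum_{i,k}\sigma_{i,k}D_{i,k}$ splits into contributions of single letters:

- A unary digit of counter $k$ in $c_i$ contributes $\sigma_{i,k}-\sigma_{i+1,k}$.
- The letter $\iota_i$ contributes minus the sum of its prescribed changes, weighted by the $\sigma_{i,k}$.
- All other letters contribute $0$.

These contributions are bounded in absolute value by a constant, which we take as $h$. They can be generated with finite memory, since only the signs for two consecutive steps are needed at a time and the last step is flagged. At a letter with contribution $s$, the procedure continues with probability $R^{s-h}$. It therefore reaches the end of $w$ with probability
$$z(w)\cdot\mathbb E\big[R^{\sum_{i,k}\sigma_{i,k}D_{i,k}}\big]=z(w)F(w),$$
in which case it returns tails. ∎

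A *toss* is a nonempty list of words, called *attempts*. The attempts are tested independently, and the toss *shows heads* if some result is returned and the first result is heads. The probability of heads is at most
$$\sum_w z(w),\qquad\text{and also at most}\qquad\max_{w\text{ well-formed}}\ \frac{\mathrm{val}(w)}{1+F(w)}, \tag{7}$$
where $w$ ranges over the attempts and an empty maximum is $0$. The second bound follows by conditioning on the attempt that returns the first result. The quotient in (7) equals $\rho^{\theta(|w|)}$ for a long transcript. It is at most $2/R\le\rho$ for a well-formed word that is not a transcript.

### 4.2 Prescribing the Error Probability

The alphabet of $\mathfrak P$ consists of the letters of transcripts and three new separators. The word between two consecutive occurrences of the first separator is a *trial*. The second separator splits a trial into tosses, and the third splits a toss into attempts. Anything outside complete trials is ignored. The length of a trial includes its closing separator, so it bounds the number of attempts in the trial.

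A trial with $j$ tosses is evaluated as follows, with all random experiments independent.

- Each attempt $w$ *crashes* with probability $z(w)^{K+1}$.
- The trial is *lost* if some attempt crashes, or if $j$ auxiliary coins with success probability $\rho$ all succeed.
- The trial is *won* if it is not lost and all $j$ tosses show heads.

Otherwise, the trial is undecided. The automaton $\mathfrak P$ accepts if some trial is decided and the first decided trial is won. This takes finitely many states and only rational probabilities.

Crashes prevent the reuse of outdated values. Short transcripts crash too often, so a small error can only be achieved with long ones.

*Proof of Theorem 3.* Fix a sufficiently small $\eta>0$ and let $\ell$ be large. It suffices to prove both bounds with $O(\eta)+o(1)$ in place of $o(1)$, where the constant in $O(\eta)$ is independent of $\eta$ and $\ell$.

1.) Put
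$$\vartheta=\theta(\ell)-\eta,\qquad \gamma=(\rho^{K+1}/2)^{1/K},\qquad \lambda=\big(\gamma/(4\ell)\big)^{1/(\vartheta+1/K)}.$$
Consider a trial of length $r$ with $j$ tosses inside a word of length $\ell$. Let it be won with probability $p_+$ and lost with probability $p_-$. Note that $p_-\ge\rho^j$. We claim that
$$p_+\le\lambda^{\vartheta-1}p_-+\frac r{4\ell}. \tag{8}$$

If some attempt is shorter than $\log\log\ell$, then its crash probability gives $p_-\ge(\log\ell)^{-O(1)}\ge\lambda^{1-\vartheta}$, and (8) holds. If every toss shows heads with probability at most $\rho$, then $p_+\le\rho^j\le p_-$, and (8) holds again.

In the remaining case, all attempts have lengths in $[\log\log\ell,\,\ell]$. By slowness and (7), every toss shows heads with probability at most $\rho^\vartheta$. Therefore,
$$p_+\le\rho^{\vartheta j}\le p_-^{\vartheta}.$$
If $p_-\ge\lambda$, this implies (8). So assume $p_-<\lambda$. Some toss shows heads with probability greater than $\rho$, so its at most $r$ attempts satisfy $\sum_w z(w)\ge\rho$ by (7). By convexity, $\sum_w z(w)^{K+1}\ge\rho^{K+1}r^{-K}$. Considering only the crashes in this toss, we obtain
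$$\lambda>p_-\ge1-\exp(-\rho^{K+1}r^{-K})\ge(\gamma/r)^K.$$
Hence $r\ge\gamma\lambda^{-1/K}$, and
$$p_+\le\lambda^\vartheta=\frac{\gamma\lambda^{-1/K}}{4\ell}\le\frac r{4\ell}.$$
This proves (8).

Now let $w$ be any word of length $\ell$. For each of its trials, multiply (8) by the probability that all earlier trials are undecided, and sum up. This yields
$$1-\mathrm{err}(w)\le\lambda^{\vartheta-1}\,\mathrm{err}(w)+\tfrac14.$$
By (6), it follows that $\mathrm{err}(w)\ge\frac38\lambda^{1-\vartheta}\ge\ell^{-\kappa(\ell)-O(\eta)-o(1)}$.

2.) This time, put
$$\vartheta=\theta(\ell)+\eta,\qquad\lambda=\ell^{-(1-\eta)/(\vartheta+1/K)}.$$
Let $w_0$ be the shortest transcript with $z(w_0)\le\lambda^{1/K}$, and write $z=z(w_0)$. By Lemma 3, we have $z=\lambda^{1/K}\ell^{-o(1)}$ and $|w_0|=\Theta(\log\ell)$.

Form a toss from $\lceil(\log\ell)/z\rceil$ copies of $w_0$. It returns a result with probability $1-o(1)$. So it shows heads with probability $(1-o(1))\rho^{\theta(|w_0|)}$, which is at least $\rho^\vartheta$ by slowness.

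Form a trial from $j$ such tosses, where $j$ is least with $\rho^j\le\lambda$. Then $j=O(\log\ell)$, and the trial has length $\lambda^{-1/K}\ell^{o(1)}$. Its probabilities satisfy
$$p_-\le\lambda+j\,\lceil(\log\ell)/z\rceil\,z^{K+1}\le\lambda\,\ell^{o(1)},\qquad p_+\ge(1-p_-)\,\rho^{\vartheta j}=\Omega(\lambda^\vartheta).$$

Repeat this trial forever. An infix $w$ of length at least $\ell$ contains $N\ge\lambda^{1/K}\ell^{1-o(1)}$ complete trials, and
$$Np_+\ge\lambda^{\vartheta+1/K}\,\ell^{1-o(1)}=\ell^{\eta-o(1)}.$$
The automaton fails to accept only if the first decided trial is lost or no trial is decided. Thus,
$$\mathrm{err}(w)\le\frac{p_-}{p_+}+\exp(-Np_+)\le\lambda^{1-\vartheta}\ell^{o(1)}\le\ell^{-\kappa(\ell)+O(\eta)+o(1)}.\qquad∎$$

### 4.3 Turning Errors into Memory

Let $\mathfrak P$ and $\kappa$ be as in Theorem 3, and view $\mathfrak P$ as a deterministic automaton over $\Delta\times\mathbb Z_D$. We define a safety automaton $\mathfrak A_{\mathfrak P}$.

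An input letter consists of a digit in $\mathbb Z_D$, a bit, and an optional mark. As before, marks end segments. An output letter consists of a letter of $\Delta$, a digit in $\mathbb Z_D$, and a symbol in $\{0,1,\bot\}$. A position is *copied* if this symbol equals the input bit. In each segment, $\mathfrak P$ is restarted and run on Player $O$'s letters from $\Delta$, together with the sums of the two players' digits. The rules are:

- At every position, the output symbol is $\bot$ or the position is copied.
- At the last position of a segment, $\mathfrak P$ accepts or this position is copied.
- Once all positions of a segment have been copied, the automaton enters a state $\top$ that loops on all letters.

A violation of one of the first two rules before reaching $\top$ leaves the automaton without a transition.

**Lemma 5.** *The automaton $\mathfrak A_{\mathfrak P}$ has weak profile $1/(2+\kappa)$.*

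*Proof.* Let $\ell=\lfloor n^{1/(2+\kappa(n))}\rfloor$. Let $\varepsilon_-$ and $\varepsilon_+$ be the lower and the upper bound of Theorem 3 for this $\ell$. By slowness, both are $\ell^{-\kappa(n)+o(1)}$. Hence,
$$(n/\ell)\,\varepsilon_\pm=\ell^{1+o(1)}.$$

*Hardness.* Let the input begin with $\lfloor n/\ell\rfloor$ segments of length $\ell$ and contain no further marks. Choose all digits and bits independently and uniformly, and fix an output word.

Suppose that this word contains no $\bot$ in one of these segments, and consider the first such segment. The state $\top$ cannot be reached earlier. So the automaton survives only if all $\ell$ symbols are correct, which has probability $2^{-\ell}$.

Otherwise, $\top$ is never reached. The sums of the digits are independent and uniform. Thus, the segments are survived independently, each with probability at most $\max\{1/2,\,1-\varepsilon_-\}\le1-\varepsilon_-/2$. Altogether,
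$$H_{\mathfrak A_{\mathfrak P}}(n)\ge\min\{\ell,\ \lfloor n/\ell\rfloor\,\varepsilon_-/2\}\ge\ell^{1-o(1)}.$$

*Codebook.* On the $\Delta$-track, always use a prefix of the $\omega$-word from Item 2 of Theorem 3. Fix an input $u$ with $|u|\le n$, and choose the output digits as a prefix of a uniformly random string in $\mathbb Z_D^n$. Call an inner segment *unlucky* if it has length at least $\ell$ and $\mathfrak P$ does not accept on it. The expected number of unlucky segments is at most $(n/\ell)\varepsilon_+$. By Markov's inequality, at least half of the digit strings cause at most $2(n/\ell)\varepsilon_+$ of them.

There are $2^{O(n)}$ inputs. By independent sampling and a union bound, as in [13], there is a set of $O(n)$ digit strings that contains such a string for every input.

Given $u$, pick a suitable string from this set and copy the following positions, as far as they exist:

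- the first marked position,
- the last position of every unlucky segment, and
- all positions of the first inner segment of length less than $\ell$.

Output $\bot$ everywhere else. The resulting word answers $u$. Indeed, the first rule is never violated. From any starting state, the second rule is satisfied up to and including the first short inner segment, and afterwards the automaton is in $\top$.

This answer is described by its length, the index of the digit string, and the copied positions with their bits. Therefore,
$$C_{\mathfrak A_{\mathfrak P}}(n)=O\big((\ell+(n/\ell)\,\varepsilon_+)\log n\big)\le\ell^{1+o(1)}.\qquad∎$$

The lemma does not say that the right codeword can be found in one pass with little memory. Composing with $\mathsf{Copy}$ takes care of this, by the last statement of Lemma 2.

### 4.4 Proofs of the Main Theorems

*Proof of Theorem 2.* Call an open interval $J\subseteq(0,1)$ *programmable* if from every $J$-sequence one can construct a safety automaton with a profile that follows the sequence. By (2), programmable intervals have the property stated in the theorem. Open subintervals of programmable intervals are programmable.

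By Lemmas 5 and 2, the automaton $\mathfrak A_{\mathfrak P}\triangleright\mathsf{Copy}$ has profile
$$\frac1{2-1/(2+\kappa)}=\frac{2+\kappa}{3+2\kappa}.$$
This fractional linear map has rational coefficients and is a monotone bijection from $(0,\infty)$ onto $(1/2,\,2/3)$. We can thus pull back a given $(1/2,\,2/3)$-sequence and apply Theorem 3. Hence, $(1/2,\,2/3)$ is programmable.

Write $g(a,b)=b/(1+b-a)$ and let $J$ be programmable. Pulling back sequences in the same way, Lemma 2 and Corollary 1 show that the following intervals are programmable:

- $g(J,b)$ for every rational $b$ with $\sup J\le b\le1$, and
- $g(a,J)$ for every rational $a$ with $0\le a\le\inf J$.

Let $T$ be the union of all programmable intervals, and let $x\in T$. We claim that
$$\Big(\frac x{1+x},\ \frac1{2-x}\Big)\subseteq T. \tag{9}$$

First, let $x<y<1/(2-x)$. Since $g(x,x)=x$ and $g(x,1)=1/(2-x)$, we have $y=g(x,b)$ for some real $b\in(x,1)$. For a rational $b'$ close to $b$, the number $x'=1+b'-b'/y$ is close to $x$ and satisfies $g(x',b')=y$. A small interval around $x'$ is programmable and lies below $b'$. So $y\in T$.

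Next, let $x/(1+x)<y<x$. Then $y=g(a,x)$ for some real $a\in(0,x)$. For a rational $a'$ close to $a$, the number $x'=y(1-a')/(1-y)$ is close to $x$ and satisfies $g(a',x')=y$. A small interval around $x'$ is programmable and lies above $a'$. So $y\in T$, which proves (9).

The endpoints in (9) are continuous in $x$, and $x/(1+x)<x<1/(2-x)$ holds on $(0,1)$. Hence, the connected component of $T$ containing $(1/2,\,2/3)$ has no endpoint in $(0,1)$. Thus, $T=(0,1)$. ∎

*Proof of Theorem 1.* Necessity was shown in Section 3, and the values $0$ and $1$ are realized by Example 1. Let $x\in(0,1)$ be the $\limsup$, the $\liminf$, or the limit of a computable sequence $(x_i)$ of rationals. Take an interval $J\ni x$ from Theorem 2 and rationals $p<x<q$ in $J$. Replacing $x_i$ by $\min\{q,\max\{p,x_i\}\}$ yields a $J$-sequence that still has $x$ as its $\limsup$, $\liminf$, or limit, respectively. Now apply Theorem 2. ∎

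## 5 Discussion

Winnability of an $\omega$-regular condition is decidable [10], and each value $m_L(d)$ is computable. Since Theorem 2 is effective, the asymptotic behavior of these values is nevertheless undecidable in a strong sense.

**Corollary 2.**

1. *No algorithm, given a safety automaton whose language is promised to be winnable and to have memory exponent $0.51$ or $0.66$, decides which is the case. In particular, the exponent cannot be approximated to within $1/15$.*
2. *The set of safety automata whose language is winnable and has a memory exponent is $\Pi^0_3$-complete.*

*Proof.* 1.) Given a Turing machine, let $x_i=0.66$ if it halts within $i$ steps, and $x_i=0.51$ otherwise. Apply Theorem 2.

2.) Membership follows from the Cauchy criterion. For hardness, recall that finiteness of recursively enumerable sets is $\Sigma^0_2$-complete. Hence, every $\Pi^0_3$ statement can effectively be brought into the form "all of $W_0,W_1,\ldots$ are finite", for uniformly recursively enumerable sets $W_k$. Enumerate the pairs $(k,n)$ with $n\in W_k$ without repetition, at most one per step. Let $x_{2i+1}=0.6+2^{-k}/20$ if step $i$ lists a pair $(k,n)$, and let all other terms be $0.6$. This sequence converges if, and only if, every $W_k$ is finite. Apply Theorem 2. ∎

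Let us compare the two kinds of strategies from [17] on our games. In each of them, every input letter has an answer, and playing these answers letter by letter is winning. So Player $O$ wins without lookahead, and she has a delay-aware winning strategy with a single state for every block length. The behavior described in Theorem 1 is therefore caused entirely by the cost of storing the lookahead, which the delay-aware measure leaves out by design.

Randomization does not change the exponents of our games. Suppose that a randomized transducer with $m$ states wins with probability at least $1/2$ against every fixed input. Fix its coin flips so that it succeeds on at least half of a hardest input distribution. The argument of Lemma 1 then gives $\log m\ge H_{\mathfrak A}(d)-1$.

Finally, a sketch is a one-pass streaming algorithm that has to produce an output satisfying a finite-state specification. The counting argument of Lemma 1 also gives $H_{\mathfrak A}\le S_{\mathfrak A}$. Hence, all exponents from Theorem 1 occur as space exponents of such streaming problems. This is in sharp contrast to the three space classes of regular membership problems over sliding windows [6].

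## 6 Conclusion

We have characterized the upper, the lower, and the exact memory exponents of winnable $\omega$-regular delay games. Each of the three classes is as large as computability and the trivial upper bound allow, already for safety conditions.

We have not determined all *pairs* of lower and upper exponents, since Theorem 2 only provides pairs that lie in a common programmable interval. How far apart can the two numbers be? Also, our automata simulate counter machines and rely on jointly generated coins. It would be useful to identify natural classes of specifications that exclude this, and for which the exponent is rational and computable. Lastly, one can ask the analogue of Theorem 1 for the degree of growth when $m_L(d)$ is polynomial in $d$.
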